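# On the Berry–Esseen rate for U-statistics of any order and degeneracy, away from finitely many points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T_n$ be a standardized $U$-statistic of order $d$ in $n$ i.i.d. observations, and let $W$ be the Gaussian chaos built from its full Hoeffding decomposition. Assuming finite third moments, we prove that
$$
|\mathbb P(T_n\le x)-\mathbb P(W\le x)|\le \frac{C_d\,L_n}{\min\{1,\operatorname{dist}(x,\Sigma)\}^{C_d}}.
$$
Here $L_n$ is $n^{-1/2}$ times the largest third absolute moment of the standardized Hoeffding projections. The set $\Sigma$ depends on these projections, but its cardinality is bounded in terms of $d$ alone. Nothing is assumed about degeneracy, rank or eigenvalues, and the kernel and the sampling law may change with $n$. Thus the slow worst-case rates known for this problem can occur only near a bounded number of points. The main ingredient is a dimension-free gradient inequality for Gaussian polynomials. Its proof also gives a pointwise Carbery–Wright inequality: a Gaussian polynomial of degree $d$ and variance one has density at most $C_d\operatorname{dist}(x,\Sigma)^{-1+1/d}$ for such a set $\Sigma$. This exponent is optimal.

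## 1 Introduction

Let $X_1,\dots,X_n$ be i.i.d. with law $P$ on a measurable space $\mathcal X$, and let $h:\mathcal X^d\to\mathbb R$ be symmetric and integrable. The $U$-statistic
$$
U_n=\binom nd^{-1}\sum_{i_1<\dots<i_d}h(X_{i_1},\dots,X_{i_d})
$$
estimates $\mathbb Eh(X_1,\dots,X_d)$ without bias. Its fluctuations may be Gaussian, or a Gaussian chaos of any order up to $d$, or a sum of several of these. The kernel $h=x_1\cdots x_d$ shows the transition. The limit is normal if $\mathbb EX_1\ne0$ is fixed, and it is a Hermite polynomial of degree $d$ in a normal variable if $\mathbb EX_1=0$. If $\mathbb EX_1$ is of order $n^{-1/2}$, all orders contribute.

The regime is usually unknown, so one would like a single Berry–Esseen bound that covers all of them at the classical rate $n^{-1/2}$. Choudhary and Kuchibhotla (2026) ask for a bound that passes smoothly between the regimes when $d=2$. As a first step they estimate the Lévy concentration function of the limiting quadratic form, and they list higher orders as an open direction. The obstruction is that, in Kolmogorov distance, the error can be of order $n^{-1/12}$ already for $d=2$ (Huang and Orbanz, 2024).

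Both the Kolmogorov distance and the concentration function are suprema over a location $x$. For a $\chi^2_1$ variable, the poor concentration rate $u^{1/2}$ on intervals of length $u$ is caused by one location. We show that a similar statement holds for every Gaussian polynomial: the number of troublesome locations is bounded in terms of the degree, whatever the number of variables. Away from these locations, the Berry–Esseen theorem holds for $U$-statistics of every order under third moments, with linear dependence on the Lyapunov ratio.

### 1.1 Organization

**Section 2** defines the approximating chaos and reviews earlier work. **Section 3** fixes notation. **Section 4** states the three theorems. **Section 5** outlines the argument and states three lemmas, which are proved in the appendix. **Section 6** gives applications. **Section 7** proves the two Gaussian theorems, and **Section 8** proves the Berry–Esseen bound. **Section 9** lists remaining questions.

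## 2 Distributional approximations for $U$-statistics

### 2.1 The approximating chaos

A symmetric kernel is *canonical* if it has mean zero in each argument. For square integrable $h$, the Hoeffding decomposition (Serfling, 1980, Chapter 5) reads
$$
U_n-\mathbb EU_n=\sum_{k=1}^d\binom dk\binom nk^{-1}\sum_{i_1<\dots<i_k}(\pi_kh)(X_{i_1},\dots,X_{i_k}),
$$
with canonical projections $\pi_kh$. Suppose that $h$ is not almost surely constant. Put $g_k=\sigma_n^{-1}n^{k/2}\binom dk\binom nk^{-1}\pi_kh$, where $\sigma_n>0$ is chosen so that
$$
\sum_{k=1}^d\frac{\|g_k\|_2^2}{k!}=1. \tag{1}
$$
Then $\operatorname{Var}(U_n)=\sigma_n^2(1+O_d(1/n))$. The standardized statistic $T_n=(U_n-\mathbb EU_n)/\sigma_n$ and its Gaussian counterpart are
$$
T_n=\sum_{k=1}^dn^{-k/2}\sum_{i_1<\dots<i_k}g_k(X_{i_1},\dots,X_{i_k}),
\qquad W=\sum_{k=1}^d\frac{I_k(g_k)}{k!}, \tag{2}
$$
where $I_k$ is the multiple Wiener–Itô integral over $L^2(P)$. The variable $W$ has variance one. It keeps every projection with its actual weight, so it depends on $n$ through the $g_k$. For $d=2$ it has the form $\sum_j\{\lambda_j(Z_j^2-1)+\mu_jZ_j\}$. The Lyapunov ratio is
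$$
L_n=n^{-1/2}\max_{1\le k\le d}\mathbb E|g_k(X_1,\dots,X_k)|^3 .
$$

### 2.2 Literature Review

For non-degenerate kernels, normal approximation at rate $n^{-1/2}$ is classical (van Zwet, 1984; Friedrich, 1989). These bounds deteriorate as the first projection becomes small.

For $d=2$, Bentkus and Götze (1999) obtain error $O(n^{-1})$ after an Edgeworth correction, provided sufficiently many eigenvalues are nonzero. Yanushkevichiene (2012) obtains $n^{-1/12}$ from one nonzero eigenvalue, and Huang et al. (2023) obtain $n^{-1/14}$ without spectral conditions. Huang and Orbanz (2024), adapting a construction of Senatov, show that $n^{-1/12}$ cannot be improved uniformly. Liu et al. (2026) treat a fixed kernel whose first nonzero projection is the second. They find the sharp Kolmogorov rate $n^{-\min\{r,3\}/6}$ under third moments, where $r$ is the spectral rank. Their constant depends on the kernel.

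For $d\ge3$ there is no diagonalization, and the bounds that are uniform in the kernel come from invariance principles (Mossel et al., 2010). Under third moments, Huang, Austern and Orbanz (2024) obtain $n^{-1/(6d+2)}$. They also construct polynomials of even degree $d$ with error at least of order $n^{-1/(6d)}$.

On the Gaussian side, Carbery and Wright (2001) bound the concentration function by $Cd\,u^{1/d}$ at variance one. Bogachev et al. (2018) prove fractional Besov regularity of the density. Neither result restricts where the density can be large. Herry et al. (2023) obtain negative moments of the gradient when the top chaos is nearly Gaussian. Kane (2017) explains poor anticoncentration at a given scale by an approximate decomposition into boundedly many better-behaved polynomials.

## 3 Notation

We take $d\ge2$. Constants $c,C>0$ depend only on $d$ and on explicitly fixed parameters, and never on $n$ or the number of Gaussian variables. We write $a\lesssim b$ for $a\le Cb$. A *Gaussian polynomial* of degree at most $d$ is an element of the sum of the Wiener chaoses of orders $0,\dots,d$ generated by an i.i.d. standard normal sequence. Its gradient is denoted by $\nabla$, and Gaussian derivative tensors carry the Hilbert–Schmidt norm.

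We use three standard facts about polynomials $Q$ of degree at most $D$ in Gaussian variables (Janson, 1997; Carbery and Wright, 2001).

- **(G1)** The $L^p$ norms of $Q$, $1\le p<\infty$, are equivalent, with constants depending only on $p$ and $D$.
- **(G2)** If $Q\ne0$ is real or complex, then $\mathbb P(|Q|\le u\|Q\|_2)\le C_Du^{1/D}$.
- **(G3)** If $\Xi$ is centered Gaussian with covariance $\mathsf C$, then $\mathbb E|Q(\Xi)|^2=\sum_k|(\mathsf C^{1/2})^{\otimes k}\,\mathbb E\nabla^kQ(\Xi)|^2/k!$.

Let $\mathcal T_m$ be the space of complex trigonometric polynomials $q(\varphi)=\sum_{\|\alpha\|_1\le d}c_\alpha e^{i\alpha\cdot\varphi}$ on $\mathbb C^m/(2\pi\mathbb Z)^m$. Put $\Omega_R=\{\varphi:\max_j|\operatorname{Im}\varphi_j|<R\}$. The real torus is $\mathbb T^m$, and $\operatorname{vol}$ is its Haar probability measure. Setting $\varphi_j=a$ in $q$ gives $q_{j,a}\in\mathcal T_{m-1}$.

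## 4 The Main Estimates and their Properties

**Theorem 1 (Berry–Esseen bound).** *There are constants $N$ and $C$, depending only on $d$, with the following property. Let $g_k\in L^3(P^k)$, $1\le k\le d$, be symmetric canonical kernels satisfying (1), and define $T_n$ and $W$ by (2). There is a nonempty set $\Sigma\subset\mathbb R$ of at most $N$ points, depending only on $(P,g_1,\dots,g_d)$, such that for all $n\ge1$ and $x\notin\Sigma$,*
$$
|\mathbb P(T_n\le x)-\mathbb P(W\le x)|\le\frac{C\,L_n}{\min\{1,\operatorname{dist}(x,\Sigma)\}^{C}} .
$$

**Theorem 2 (Gradient inequality).** *For every integer $r\ge1$ there are constants $N$ and $C$, depending only on $d$ and $r$, with the following property. For every nonconstant Gaussian polynomial $S$ of degree at most $d$, there is a nonempty set $\Sigma$ of at most $N$ points such that*
$$
\mathbb P\big(|S-t|+|\nabla S|\le\delta\operatorname{dist}(t,\Sigma)\big)\le C\delta^r
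\qquad(t\in\mathbb R,\ \delta>0).
$$

**Theorem 3 (Pointwise Carbery–Wright inequality).** *There are constants $N$ and $C$, depending only on $d$, with the following property. For every Gaussian polynomial $S$ of degree at most $d$ and variance one, there is a nonempty set $\Sigma$ of at most $N$ points such that the density of $S$ satisfies*
$$
f_S(x)\le C\operatorname{dist}(x,\Sigma)^{-1+1/d}\qquad\text{for almost every }x.
$$

The following remarks show which features of these bounds are sharp.

1. **The factor $L_n$ cannot be improved.** Let $g_1$ take each of the values $\pm a$ with probability $1/(2a^2)$ and be zero otherwise, and let the other kernels vanish. Then $W$ is normal, while $T_n$ lives on a lattice of span $a/\sqrt n=L_n$. The error is at least $cL_n$ somewhere in every lattice cell inside $[-1,1]$.

2. **The exceptional set is necessary**, even for a fixed bounded kernel. Section 6.2 gives an example.

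3. **The exponent in Theorem 3 is optimal**, as the density of $Z^d$ near zero shows.

**Comparison with Carbery and Wright (2001).** Integrating Theorem 3 gives
$$
\mathbb P(x<S\le x+u)\lesssim\frac{u}{\max\{u,\operatorname{dist}(x,\Sigma)\}^{1-1/d}} .
$$
This interpolates between the linear rate and the rate $u^{1/d}$. Taking the supremum over $x$ returns the Gaussian Carbery–Wright bound, without its explicit constant. That bound is also used in our proof.

## 5 Sketch of the Proof

A polynomial of degree $d$ in $J$ variables can have $(d-1)^J$ critical values, so $\Sigma$ cannot be the set of all of them. We restrict $S$ to a random torus of fixed dimension $m$, each point of which is a standard Gaussian vector. The restriction is a random element of $\mathcal T_m$.

Call $q\in\mathcal T_m$ **$(t,\tau)$-good** if the following holds: whenever a connected component of $\{|\nabla q|<\tau\}\cap\Omega_2$ contains a point of $\overline\Omega_1$ at which $|q-t|\le\tau$, that component is relatively compact in $\Omega_2$.

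A component that is not relatively compact crosses many slices, and this forces an algebraic quantity to be small.

**Lemma 1.** *For each $m\ge1$ there is a finite set $\mathcal F$ of complex polynomials on $\mathcal T_{m-1}\times\mathbb C$ with the following property. If $q\in\mathcal T_m$ is not $(t,\tau)$-good, then for some $j\le m$ and $F\in\mathcal F$ the function $\Psi(a,s)=F(q_{j,a},s)$ is not identically zero, and for every $\rho>0$,*
$$
\max_{a\in\mathbb R}|\Psi(a,t)|\lesssim\frac\tau\rho\max_{a\in\mathbb R,\ s\in\mathbb C,\ |s-t|\le\rho}|\Psi(a,s)|. \tag{3}
$$

Relatively compact components carry little volume when $m$ is large.

**Lemma 2.** *Let $r\ge2d$ and $m=128d^2r$. Let $t\in\mathbb R$, and let $q\in\mathcal T_m$ be real on $\mathbb T^m$ and $(t,\tau)$-good. For $\delta,\kappa>0$ and $0<u\le\tau/2$,*
$$
\operatorname{vol}\{|q-t|\le\tau,\ |\nabla q|\le\delta\tau\}\lesssim\delta^r, \tag{4}
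$$
$$
\operatorname{vol}\Big\{|q-t|\le u,\ \max_{1\le j\le d}|\partial_1^jq|\ge\kappa\Big\}\lesssim u\big(\kappa^{-1}+\kappa^{-1/d}\tau^{-1+1/d}\big). \tag{5}
$$

The third lemma lets us apply (G2) after conditioning on one point of the torus.

**Lemma 3.** *Let $Q$ be a polynomial of degree at most $D$ with values in a Euclidean space. Let $\Xi$ be centered Gaussian with covariance at most the identity. There is a polynomial $w\ge1$ of degree at most $2D$, with $\mathbb Ew(\Xi)\le C_D$, such that for all $z$,*
$$
\max_{k\ge0}|\nabla^kQ(z)|\ge c_D\,w(z)^{-D/2}\max_{k\ge0}|\mathbb E\nabla^kQ(\Xi)|.
$$

These lemmas give Theorems 2 and 3. For Theorem 1 we first smooth the indicator of $(-\infty,x]$ on a coarse scale. Two rounds of Lindeberg replacement reduce the smoothed error to a Gaussian quantity, which Theorem 2 controls. We then remove the smoothing conditionally on most of the sample.

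Several devices are borrowed. Random circles are used for Gaussian polynomials by Kane (2011a), and estimates in the spirit of Lemma 3 appear in Kane (2011b). The treatment of near-critical components follows Yomdin's quantitative Sard theory (Yomdin and Comte, 2004). Estimate (4) is a crude quantitative relative of the inequality between multiplicity and log canonical threshold of de Fernex et al. (2004). Iterated replacement goes back to Bergström (1951), and the use of small blocks at high frequencies follows van Zwet (1984).

## 6 Applications

### 6.1 Accuracy of critical values

Let $x_\alpha$ satisfy $\mathbb P(W\le x_\alpha)=\alpha$, and put $A=\{\mathbb P(W\le z):z\in\Sigma\}$. By (G2), $\operatorname{dist}(\alpha,A)\lesssim\operatorname{dist}(x_\alpha,\Sigma)^{1/d}$. Theorem 1 therefore gives
$$
|\mathbb P(T_n\le x_\alpha)-\alpha|\le C L_n\operatorname{dist}(\alpha,A)^{-C}.
$$
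A test calibrated by the quantiles of $W$ thus has size error $O(L_n)$, except near at most $N$ nominal levels.

### 6.2 Powers of the mean

Take $h=x_1\cdots x_d$, and let $X_1$ have mean $\vartheta$ and variance $\sigma^2>0$. Then $g_k=c_k\prod_{i\le k}\{(x_i-\vartheta)/\sigma\}$ with $c_k^2\le k!$. Hence
$$
L_n\lesssim n^{-1/2}\big(\mathbb E|X_1-\vartheta|^3/\sigma^3\big)^d,
$$
uniformly in $\vartheta$ and throughout the transition described in the introduction.

Now let $d=2$. Let $X_1$ equal $0$ with probability $1/2$ and $\pm\sqrt2$ with probability $1/4$ each. Put $Y_n=n^{-1/2}\sum_iX_i$ and $Y_n'=n^{-1/2}\sum_i(X_i^2-1)$. Then
$$
\sqrt2\,T_n=Y_n^2-1-n^{-1/2}Y_n',\qquad\sqrt2\,W=Z^2-1 .
$$
At $x_*=-1/\sqrt2$ we have $\mathbb P(W\le x_*)=0$. The bivariate Berry–Esseen theorem gives, for large $n$,
$$
\mathbb P(T_n\le x_*)\ge\mathbb P(|Y_n|\le n^{-1/4},\ Y_n'\ge1)\ge cn^{-1/4}.
$$
So $x_*$ must belong to $\Sigma$.

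## 7 Proof of Theorems 2 and 3

We may assume that $\mathbb ES=0$, $\mathbb ES^2=1$ and $r\ge2d$. For Theorem 3 take $r=2d$. Let $m=128d^2r$.

**1. Reduction to finitely many variables.** The normalized conditional expectations of $S$ given the first $J$ variables converge to $S$ in $L^2$, together with their gradients. The sets $\Sigma_J$ constructed below contain $0$ and have at most $N$ points. Along a subsequence their points converge in $[-\infty,\infty]$. Let $\Sigma$ consist of the finite limits.

Then $\operatorname{dist}(\cdot,\Sigma_J)\to\operatorname{dist}(\cdot,\Sigma)$, and the density bounds converge in $L^1_{\rm loc}$. Both inequalities pass to the limit by the portmanteau theorem for open sets. So we may take $S$ to be a polynomial on $\mathbb R^J$.

**2. The random torus and the set $\Sigma$.** Let $\omega=(\xi_j,\xi_j')_{j\le m}$ consist of independent standard Gaussian vectors in $\mathbb R^J$. Define
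$$
Z(\varphi)=m^{-1/2}\sum_{j=1}^m(\xi_j\cos\varphi_j+\xi_j'\sin\varphi_j),\qquad q(\varphi)=S(Z(\varphi)),\qquad Z=Z(0).
$$
The law of the process $Z(\cdot)$ is invariant under real translations.

For $j\le m$ and $F\in\mathcal F$, let $\Psi(a,s)=F(q_{j,a},s)$. This is a polynomial of bounded degree in $\omega$. For real $a$ and $s$, the function $\mu(s)=\mathbb E|\Psi(a,s)|^2$ does not depend on $a$, and it is a polynomial of bounded degree in $s$.

If $\mu\equiv0$, then $\Psi\equiv0$ for every $\omega$. Such a pair $(j,F)$ cannot be the one given by Lemma 1, and we discard it. Let $\Sigma$ consist of $0$ and the real parts of the complex zeros of all remaining $\mu$. Its size is bounded in terms of $d$ and $r$.

Fix $t\notin\Sigma$ and put $\varepsilon=\operatorname{dist}(t,\Sigma)$. Factoring $\mu$ shows that
$$
\mu(s)\lesssim\mu(t)\qquad(s\in\mathbb R,\ |s-t|\le\varepsilon). \tag{6}
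$$

**3. The torus through a given point is often good.** We claim that there is a polynomial $w\ge1+S^2$ of bounded degree, with $\mathbb Ew(Z)\lesssim1$, such that the following holds. If $\tau\le c\varepsilon w(Z)^{-C}$ and $\kappa\le cw(Z)^{-C}$, then with conditional probability at least $1/2$ given $Z$,
$$
q\text{ is }(t,\tau)\text{-good},\qquad|\nabla q(0)|\le4|\nabla S(Z)|,\qquad\max_{1\le j\le d}|\partial_1^jq(0)|\ge\kappa. \tag{7}
$$
We take $w$ to be the sum of $1+S^2$ and the finitely many nonnegative polynomials introduced in this step.

Fix a pair $(j,F)$. The variable $\Psi(\pi/2,t)$ equals $Q(\Xi)$, where $Q$ is a polynomial and $\Xi$ is $\omega$ with $\xi_j$ deleted. Write $\Xi=\Xi_1+\Xi_2$ with $\Xi_1=\mathbb E[\Xi\mid Z]$. Because $\xi_j$ was deleted, the covariance of $\Xi_2$ has eigenvalues $1$ and $1/m$ only.

Put $\widetilde Q(z)=\mathbb EQ(z+\Xi_2)$. Then $\mathbb E\nabla^k\widetilde Q(\Xi_1)=\mathbb E\nabla^kQ(\Xi)$. Applying (G3) to $\Xi_2$, Lemma 3 to $\widetilde Q$ and $\Xi_1$, and (G3) to $\Xi$, we get
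$$
\mathbb E\big[|\Psi(\pi/2,t)|^2\mid Z\big]\gtrsim\max_k|\nabla^k\widetilde Q(\Xi_1)|^2\gtrsim w(Z)^{-C}\mu(t). \tag{8}
$$

In the other direction, equivalence of norms in a fixed finite-dimensional space gives
$$
\max_{a\in\mathbb R,\,|s-t|\le\varepsilon}|\Psi(a,s)|^2\lesssim Y:=\int_0^{2\pi}\!\!\int_{-1}^1|\Psi(a,t+\varepsilon v)|^2\,dv\,da .
$$
By (6), the polynomial $\mathbb E[Y\mid Z]/\mu(t)$ has bounded mean. Include it in $w$.

Now use (8), (G2) and Markov's inequality, conditionally on $Z$. With conditional probability at least $0.9$, all pairs $(j,F)$ satisfy
$$
|\Psi(\pi/2,t)|^2\ge cw(Z)^{-C}\mu(t),\qquad Y\le Cw(Z)\mu(t).
$$
For $\tau$ as above, (3) with $\rho=\varepsilon$ then fails for every pair. So $q$ is $(t,\tau)$-good.

Next, $\partial_jq(0)=m^{-1/2}\langle\nabla S(Z),\xi_j'\rangle$. By Markov's inequality, the second event in (7) has conditional probability at least $15/16$.

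Finally, $\partial_1^jq(0)$ is a polynomial in $\xi_1'$ of degree at most $j$. Its part of degree $j$ is $m^{-j/2}\nabla^jS(Z)[\xi_1',\dots,\xi_1']$. Its $L^2$ norm given $\xi_1,\dots,\xi_m$ is therefore at least $c|\nabla^jS(Z)|$. Lemma 3, applied to $\nabla S$, gives $\max_{j\ge1}|\nabla^jS(Z)|\gtrsim w(Z)^{-C}$. By (G2), the third event has conditional probability at least $0.9$. This proves the claim.

**4. Averaging over the torus.** For $k\ge0$ put
$$
A_k=\{2^k\le w(Z)<2^{k+1}\},\qquad\tau_k=c\varepsilon2^{-Ck},\qquad\kappa_k=c2^{-Ck},
$$
with constants for which Step 3 applies on $A_k$. Let $w^*=\max_{\varphi\in\mathbb T^m}w(Z(\varphi))$. A nonnegative trigonometric polynomial of bounded degree is at most $C$ times its mean. So (G1) gives $\mathbb P(w^*\ge2^k)\le C_M2^{-Mk}$ for every $M$.

Both $w^*$ and goodness are invariant under real translations. Hence, for every Borel set $\mathcal E\subset\mathcal T_m$,
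$$
\mathbb P\big(q\in\mathcal E,\ q\text{ is }(t,\tau_k)\text{-good},\ w^*\ge2^k\big)\le C_M2^{-Mk}\sup_{\tilde q}\operatorname{vol}\{\varphi:\tilde q(\varphi+\cdot)\in\mathcal E\}, \tag{9}
$$
where the supremum is over real $(t,\tau_k)$-good $\tilde q$.

**5. Putting everything together.** Intersecting a $Z$-measurable subset of $A_k$ with the event (7) loses at most half of its probability. If $4\delta\varepsilon\le\tau_k$, then (9) and (4) give
$$
\mathbb P\big(|S-t|+|\nabla S|\le\delta\varepsilon,\ A_k\big)\lesssim2^{-Mk}(\delta\varepsilon/\tau_k)^r .
$$
If $4\delta\varepsilon>\tau_k$, the same bound follows from $\mathbb P(A_k)\lesssim2^{-Mk}$. Taking $M$ large and summing over $k$ proves Theorem 2. The case $t\in\Sigma$ is trivial, since $S$ has a density.

Similarly, if $2u\le\tau_k$, then (9) and (5) give
$$
\mathbb P(|S-t|\le u,\ A_k)\lesssim u\,2^{(C-M)k}\big(1+\varepsilon^{-1+1/d}\big).
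$$
The sets $A_k$ with $2u>\tau_k$ have total probability $o(u)$ as $u\downarrow0$. Also $|t|\ge\varepsilon$ and $w\ge S^2$, so for $u\le\varepsilon/2$ only indices with $2^{k+1}\ge\varepsilon^2/4$ contribute. For large $M$ it follows that
$$
\limsup_{u\downarrow0}\frac{\mathbb P(|S-t|\le u)}u\lesssim\big(1+\varepsilon^{-1+1/d}\big)\min\{1,\varepsilon^{-2}\}\lesssim\varepsilon^{-1+1/d}.
$$
Lebesgue's differentiation theorem proves Theorem 3. ∎

## 8 Proof of Theorem 1

**1. Reductions.** Replace the $g_k$ by their conditional expectations on products of a finite partition of $\mathcal X$. This preserves symmetry and canonicity, and it does not increase $L^3$ norms. Along suitable refinements the kernels converge in $L^2$. Renormalize them, and take a subsequential limit of the exceptional sets as in Section 7. The bound passes to the limit at continuity points, and then everywhere off $\Sigma$ by right-continuity. So we may assume that $\mathcal X$ is finite.

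Let $\Sigma$ be given by Theorem 2 for $W$, with a large absolute constant $r$ chosen in Step 4. Fix $x\notin\Sigma$ and put
$$
\varepsilon=\min\{1,\operatorname{dist}(x,\Sigma)\},\qquad\beta=\max\{1,\|g_1\|_3,\dots,\|g_d\|_3\},\qquad L=\beta^3/\sqrt n,
$$
$$
M=2400,\qquad K=L^{-1/M},\qquad\lambda_0=K^{100}=L^{-1/24}.
$$
By (1), $L\lesssim L_n$. We may assume that $L\le c$ and $\varepsilon\ge16/K$, since otherwise the theorem is trivial.

For $\delta\le\varepsilon$, cover $[x-\varepsilon/2,x+\varepsilon/2]$ by $C\varepsilon/\delta$ intervals of length $\delta$. Theorem 2 gives
$$
\mathbb P(|W-x|\le\varepsilon/2,\ |\nabla W|\le\delta)\lesssim(\delta/\varepsilon)^{r-1}, \tag{10}
$$
and this is trivial for $\delta>\varepsilon$.

Fix a smooth nonincreasing function $\theta$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Put $\psi(t)=\theta(8|t-x|/\varepsilon)$. Fix a real Schwartz function $\varrho$ whose Fourier transform equals $1$ on $[-1,1]$. Define
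$$
\varrho_0(u)=\lambda_0\varrho(\lambda_0u),\qquad I=\mathbf 1_{(-\infty,0]},\qquad G=I*\varrho_0,\qquad\eta(u)=\frac{\lambda_0}{1+\lambda_0^2u^2}.
$$
Then $|I(u)-G(u)|\lesssim(1+\lambda_0|u|)^{-M}$.

**2. States and steps.** A *state* is a tuple $H=(H_0,\dots,H_d)$, where $H_0\in\mathbb R$ and $H_k$ is a symmetric canonical kernel of order $k$. We use the two norms
$$
|H|^2=\sum_{k=0}^d\|H_k\|_2^2,\qquad\|H\|^3=|H|^3+\beta^{-3}\sum_{k=1}^d\|H_k\|_3^3 .
$$
The function $\|\cdot\|^3$ is $C^2$. Its second derivative vanishes at $0$ and is $C$-Lipschitz for $\|\cdot\|$. The initial state $g=(0,g_1,\dots,g_d)$ satisfies $c\le\|g\|\le C$.

For $y\in\mathcal X$ put $\partial_yH=(H_1(y),H_2(y,\cdot),\dots,H_d(y,\cdot),0)$. Let $e_1,\dots,e_J$ be an orthonormal basis of the centered functions, and write $\partial_y=\sum_je_j(y)D_j$. The operators $D_j$ commute and are nilpotent. A *sample step* and a *Gaussian step* are the random operators
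$$
A^{\rm s}=1+n^{-1/2}\partial_X,\qquad A^{\rm g}=\exp\Big(n^{-1/2}\sum_jZ_jD_j-\frac1{2n}\sum_jD_j^2\Big),
$$
where $X\sim P$ and $Z$ is standard Gaussian. Different steps are independent.

Applying $n$ sample steps to $g$ gives a state $H^*$ with $H_0^*=T_n$. Let $\mathcal G$ be a product of $n$ Gaussian steps, so that $\mathcal G=\exp(\sum_jZ_jD_j-\frac12\sum_jD_j^2)$ for a standard Gaussian $Z$. The zeroth coordinate of $\mathcal GH$ is $S_H=H_0+\sum_kI_k(H_k)/k!$. Its first coordinate has $L^2(P)$ norm $|\nabla S_H|$. In particular $S_g=W$.

For either type of step, $a=A-1$ satisfies
$$
\mathbb E\,aH=0,\qquad\mathbb E\|aH\|^2\lesssim\frac{\|H\|^2}n,\qquad\mathbb E\|aH\|^3\lesssim\frac Ln\|H\|^3. \tag{11}
$$
For a sample step this follows from Fubini's theorem and Jensen's inequality. For a product $\mathcal A$ of $b\le n$ Gaussian steps, put $s=\sqrt{b/n}$. The $k$th coordinate of $\mathcal AH-H$ at $z\in\mathcal X^k$ is
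$$
\sum_{l>k}s^{l-k}I_{l-k}(H_l(z,\cdot))/(l-k)!.
$$
By (G1) and Minkowski's inequality,
$$
\big(\mathbb E\|\mathcal AH-H\|^M\big)^{1/M}\lesssim s\|H\|, \tag{12}
$$
which gives (11) for a Gaussian step.

The first-order chaos of a Gaussian step has the same covariance as a sample step. The higher chaoses are orthogonal to it and have size $O(\|H\|/n)$. Hence, for any bilinear form $\mathsf B$,
$$
|\mathbb E\mathsf B(a^{\rm s}H,a^{\rm s}H')-\mathbb E\mathsf B(a^{\rm g}H,a^{\rm g}H')|\lesssim n^{-2}\|\mathsf B\|\,\|H\|\,\|H'\|. \tag{13}
$$

**3. The replacement inequality.** Taylor's formula and (11) give $\mathbb E\|AH\|^3\le(1+C/n)\|H\|^3$. So $\mathbb E\|\mathcal AH\|^3\lesssim\|H\|^3$ for every product $\mathcal A$ of at most $n$ steps.

Fix $H$. Let $F$ be a function on states such that $F''$ is $B$-Lipschitz and $\|F''(H)\|\le B\|H\|$. Let $\mathcal A$ and $\mathcal A'$ be products of $b\le n$ steps each, of any types, and put $s^2=b/n$. Exchange the steps one at a time. Since steps commute, the exchanged step may be applied last. Taylor's formula, (11) and (13) give
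$$
|\mathbb EF(\mathcal AH)-\mathbb EF(\mathcal A'H)|\lesssim BLs^2\|H\|^3. \tag{14}
$$
Likewise, appending one more step changes $\mathbb EF(\mathcal AH)$ by at most $CB\|H\|^3/n$.

Apply (14) and (12) to $F(H')=1-\theta(2\|H'-H\|^3/(u\|H\|)^3)$, and then to $F(H')=\|H'\|^3\{1-\theta(2\|H'\|^3/u^3)\}$. For $u>0$ this gives
$$
\mathbb P(\|\mathcal AH-H\|>u\|H\|)\lesssim(s/u)^M+Ls^2/u^3, \tag{15}
$$
$$
\mathbb E\big[\|\mathcal Ag\|^3;\ \|\mathcal Ag\|\ge u\big]\lesssim u^{-1}+L. \tag{16}
$$
This step used only $L\le1$. It therefore also applies with any other sample size $n'\ge\beta^6$.

**4. Gaussian estimates.** Let $S$ be a Gaussian polynomial of degree at most $d$ with $\|S\|_2\lesssim1$, and put $\Gamma=|\nabla S|^2$. Let $Q$ be a polynomial of bounded degree. Let $\Phi$ be smooth on $\mathbb R^2$, with derivatives of orders $0,\dots,j$ bounded by $B\ge1$, and suppose it vanishes where its second argument is below $1/B$. Let $\phi$ be smooth and bounded, with bounded derivatives. Gaussian integration by parts gives
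$$
\mathbb E[\Phi Q\,\phi'(S)]=\mathbb E\Big[\phi(S)\Big\{\frac{\Phi Q}\Gamma(Z\cdot\nabla S-\Delta S)-\Big\langle\nabla\frac{\Phi Q}\Gamma,\nabla S\Big\rangle\Big\}\Big],
$$
where $\Phi=\Phi(S,\Gamma)$. The expression in braces is a sum of boundedly many terms $\widetilde\Phi(S,\Gamma)\widetilde Q$ of the same type. By (G1), $\|\widetilde Q\|_2\lesssim\|Q\|_2$. Iterating and using Cauchy–Schwarz,
$$
|\mathbb E[\Phi Q\,\phi^{(j)}(S)]|\lesssim B^{C_j}\|\phi\|_\infty\|Q\|_2\,\mathbb P\big((S,\Gamma)\in\operatorname{supp}\Phi\big)^{1/2}, \tag{17}
$$
where the exponent $C_j$ depends only on $j$.

Define
$$
\bar\chi_k(t,\Gamma)=\psi(t)\theta(2^k\Gamma),\qquad\chi_0=\psi-\bar\chi_0,\qquad\chi_k=\bar\chi_{k-1}-\bar\chi_k\quad(k\ge1).
$$
Then $\psi=\sum_k\chi_k$ where $\Gamma>0$. Take $S=S_{g+V}$ with $|V|\le2^{-k}$. By (G1), the event $\{|S_V|>\varepsilon/4\}\cup\{|\nabla S_V|>2^{-k/2}\}$ has probability at most $C\varepsilon^{-r}2^{-kr/2}$. Together with (10), this gives
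$$
\mathbb P\big((S,\Gamma)\in\operatorname{supp}\chi_k\cup\operatorname{supp}\bar\chi_k\big)\lesssim\varepsilon^{-r}2^{-k(r-1)/2}. \tag{18}
$$
Let $\Phi$ be $\chi_k(1+1/\Gamma)$ or a derivative of $\chi_k$ of order at most three, and let $j\le24$. In (17) we may take $B=C(2^k/\varepsilon)^{30}$. We now fix an absolute constant $r>M$ so large that (17) and (18) give
$$
|\mathbb E[\Phi Q\,\phi^{(j)}(S)]|\lesssim\varepsilon^{-C}2^{-3k}\|\phi\|_\infty\|Q\|_2 . \tag{19}
$$
We draw three consequences.

*(a) Removing the smoothing for $W$.* Summing (19) over $k$ with $V=0$ gives $|\mathbb E\psi(W)e^{i\lambda W}|\lesssim\varepsilon^{-C}|\lambda|^{-24}$. The Fourier transform of $I-G$ vanishes on $[-\lambda_0,\lambda_0]$ and is $O(1/|\lambda|)$. Where $\psi(W)\ne1$, we have $|(I-G)(W-x)|\lesssim L$. Therefore
$$
|\mathbb E(I-G)(W-x)|\lesssim\varepsilon^{-C}L. \tag{20}
$$

*(b) A weighted concentration bound.* For a state $H$ put
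$$
\ell(H)=\big(1+\|H_1\|_2^{-2}\big)\big(1+\beta^{-3}\|H_1\|_3^3\big).
$$
Let $H=\mathcal Gg$ and $v(y)^2=\mathbb EH_1(y)^2$. Then $\int v^3\,dP\lesssim\beta^3$, and $|H_1|^3\le v^3+H_1^4/v$ where $v>0$. So the second factor of $\ell(H)$ is at most a polynomial $Q$ of bounded degree with $\|Q\|_2\lesssim1$. Since $\eta$ is the derivative of $\arctan(\lambda_0u)$, summing (19) with $j=1$ gives
$$
\mathbb E[\ell(\mathcal Gg)\,\psi(W)\,\eta(W-x)]\lesssim\varepsilon^{-C}. \tag{21}
$$

*(c) A Taylor estimate.* Let $f$ be one of the functions
$$
f(H)=G(H_0-x)\psi(H_0)\qquad\text{or}\qquad f(H)=\bar\chi_l(H_0,\|H_1\|_2^2)\quad\text{with }2^l\le K^2. \tag{22}
$$
Put $U(V)=\mathbb Ef(\mathcal G(g+V))$. We claim that there is a polynomial $\Pi$ of degree at most two, whose homogeneous parts have norms at most $C\varepsilon^{-C}$, such that
$$
|U(V)-\Pi(V)|\lesssim\varepsilon^{-C}|V|^3\qquad\text{for all }V. \tag{23}
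$$

To see this, write $f=\sum_k\phi_k(H_0)\chi_k$ on $\{H_1\ne0\}$, where each $\phi_k$ is $G(\cdot-x)$, $0$ or $1$. For every $i$, the function $f$ differs from the sum over $k\le i$ by at most $C\bar\chi_i$, everywhere. Let $U_k$ be the contribution of the $k$th term to $U$. By (19), its derivatives of orders $0,\dots,3$ are at most $C\varepsilon^{-C}2^{-3k}$ on $\{|V|\le2^{-k}\}$. Let $\Pi$ be the sum of the second-order Taylor polynomials of the $U_k$ at $0$.

Suppose $2^{-i-1}<|V|\le2^{-i}$ with $i\ge0$. Taylor's formula handles the terms $k\le i$. The Taylor polynomials with $k>i$ add up to at most $C\varepsilon^{-C}2^{-3i}$. By (18), the rest of $U(V)$ obeys the same bound. If $|V|>1$, then (23) follows from $|U|\lesssim1$. This proves the claim.

**5. Comparison for smooth functions.** We show that the functions (22) satisfy
$$
|\mathbb Ef(H^*)-\mathbb Ef(\mathcal Gg)|\lesssim\varepsilon^{-C}L. \tag{24}
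$$
Their derivatives up to order six are bounded by $B=CK^{600}=CL^{-1/4}$. Put $\mathcal R(H)=\mathbb Ef(A^{\rm s}H)-\mathbb Ef(A^{\rm g}H)$. The difference in (24) equals $\sum_{i=1}^n\mathbb E\mathcal R(\mathcal A_ig)$, where each $\mathcal A_i$ is a product of $n-1$ steps.

We first check that
$$
\|\mathcal R^{(j)}(H)\|\lesssim\frac{BL}n(1+\|H\|)^3\qquad(0\le j\le3). \tag{25}
$$
The $j$th derivative of $f(AH)$ is $f^{(j)}(AH)[AV_1,\dots,AV_j]$. Expand each $AV_p=V_p+aV_p$. In a term with $i\le2$ factors of the form $aV_p$, expand $f^{(j)}(H+aH)$ to order $2-i$. By (11) and (13), the terms of total degree at most two in $a$ have the same expectation for both types of step, up to $CB(1+\|H\|)^2/n^2$. Every other term is bounded by $B$ times a product of three increments. Hölder's inequality and (11) give (25).

Put $u=L^{-1/4}$ and split $\mathcal R$ using the cutoff $\theta(\|H\|^3/u^3)$. Apply Step 3 to the localized part, and apply (25) and (16) to the rest. This gives
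$$
|\mathbb E\mathcal R(\mathcal A_ig)-\mathbb E\mathcal R(\mathcal Gg)|\lesssim\frac{BL}n\big(u^3L+u^{-1}\big)\lesssim\frac Ln .
$$
Since steps commute, $\mathbb E\mathcal R(\mathcal Gg)=\mathbb EU(a^{\rm s}g)-\mathbb EU(a^{\rm g}g)$. By (23), (11) and (13), this is at most $C\varepsilon^{-C}L/n$ in absolute value. Summing over $i$ proves (24).

The function $G(\cdot-x)(1-\psi)$ has its first three derivatives bounded by $C\varepsilon^{-3}$, so (14) applies to it directly. Adding the two parts,
$$
|\mathbb EG(T_n-x)-\mathbb EG(W-x)|\lesssim\varepsilon^{-C}L. \tag{26}
$$

**6. High frequencies.** Let $b_0=\lceil n/\lambda_0\rceil$, and let $H^\circ$ be the state after the first $n-b_0$ sample steps. Let $H$ be the state after any fixed number, at most $b_0$, of further sample steps. By (15),
$$
\mathbb P(\|H^\circ\|>K)\lesssim L,\qquad
\mathbb P\Big(\|H-H^\circ\|>\frac1{2K}\ \Big|\ H^\circ\Big)\lesssim\frac LK\quad\text{on }\{\|H^\circ\|\le K\}. \tag{27}
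$$
Call $H^\circ$ *regular* if $\|H^\circ\|\le K$ and $\|H_1^\circ\|_2\ge1/K$. In that case $\ell(H^\circ)\le4K^5$, and $\Lambda=c/(L\ell(H^\circ))$ lies in $[\lambda_0,1/L]$. We claim that, for regular $H^\circ$,
$$
|\mathbb E[e^{i\lambda T_n}\mid H^\circ]|\lesssim L/K\qquad(\lambda_0\le\lambda\le\Lambda). \tag{28}
$$

Reserve the last observations as $Md$ disjoint blocks, each of size $b=\lceil n\lambda^{-3/2}\rceil\le2n\lambda^{-3/2}$. They fit among the last $b_0$ observations because $L$ is small. Let $H$ be the state just before these blocks, and condition on it.

By (27) we may assume that $\|H-H^\circ\|\le1/(2K)$. Then $\|H\|\le2K$, $\|H_1\|_2\ge1/(2K)$ and $\ell(H)\lesssim\ell(H^\circ)$. If the constant in $\Lambda$ is small, it follows that $\lambda n^{-1/2}\|H_1\|_3^3\le\|H_1\|_2^2$. The usual third-order bound for a characteristic function gives
$$
\big|\mathbb Ee^{i\lambda H_1(X)/\sqrt n}\big|^b\le\exp\Big(-\frac{b\lambda^2\|H_1\|_2^2}{3n}\Big)\le\exp\Big(-\frac{\lambda^{1/2}}{12K^2}\Big)\lesssim L^2. \tag{29}
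$$

Write $T_n=H_0+n^{-1/2}\sum_iH_1(X_i)+R$, where $i$ runs over the blocks and $R$ contains the terms of order at least two. Split $R=\sum_{\mathsf J}R_{\mathsf J}$ according to the set $\mathsf J$ of blocks that a term uses. Each $\mathsf J$ has at most $d$ elements.

Consider the part of $R$ that uses only a given nonempty union of blocks, of total size $b'$. Put $s^2=b'/n\asymp\lambda^{-3/2}$. This part equals $s^2$ times the statistic of sample size $b'$ with initial state $(0,0,H_2,sH_3,\dots,s^{d-2}H_d)$. The corresponding Lyapunov ratio is $\beta^3/\sqrt{b'}=L/s\le1$. Apply (15) at sample size $b'$ with $u=c\lambda^{3/8}/K$. By inclusion–exclusion over blocks, and because $K\le\lambda^{1/100}$,
$$
\mathbb P\big(|\lambda R_{\mathsf J}|>\lambda^{-1/8}\mid H\big)\lesssim u^{-M}+(L/s)u^{-3}\lesssim L/K .
$$

So at a cost of $CL/K$ we may replace each $R_{\mathsf J}$ by $R_{\mathsf J}\mathbf 1\{|\lambda R_{\mathsf J}|\le\lambda^{-1/8}\}$. This variable still depends only on the blocks in $\mathsf J$. After the replacement, expand $e^{i\lambda R}$ to order $M-1$. The remainder is at most $C\lambda^{-M/8}\lesssim L^2$.

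Each of the boundedly many monomials in the expansion is bounded by $1$ and involves at most $(M-1)d$ blocks. Some block therefore enters only through the linear term, and it contributes the factor (29). This proves (28).

**7. Putting everything together.** Beurling's construction (Vaaler, 1985) gives functions $I^-\le I\le I^+$ whose Fourier transforms are supported in $[-\Lambda,\Lambda]$, with $|I^\pm(u)-I(u)|\lesssim(1+\Lambda^2u^2)^{-1}$. Write
$$
I^\pm-G=(I^\pm-I)*\varrho_0+(I^\pm-I^\pm*\varrho_0).
$$
The first term is at most $C\eta/\Lambda$ in absolute value. The second is continuous and integrable. Its Fourier transform is supported in $\{\lambda_0\le|\lambda|\le\Lambda\}$ and is $O(1/|\lambda|)$. Since $\log(1/L)\lesssim K$, (28) gives, for regular $H^\circ$,
$$
\big|\mathbb E[(I-G)(T_n-x)\mid H^\circ]\big|\lesssim L+L\,\ell(H^\circ)\,\mathbb E[\eta(T_n-x)\mid H^\circ]. \tag{30}
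$$

Let $E=\{\|H^\circ\|\le K,\ \|H^*-H^\circ\|\le1/(2K)\}$. By (27), $\mathbb P(E^c)\lesssim L$. To bound $\mathbb E(I-G)(T_n-x)$, discard the event $\|H^\circ\|>K$ and split the rest into three cases according to $H^\circ$.

- **Case 1: $|H_0^\circ-x|>\varepsilon/16$.** On $E$ we have $|T_n-x|>\varepsilon/32$, so $|(I-G)(T_n-x)|\lesssim L$. The contribution is at most $CL$.

- **Case 2: $|H_0^\circ-x|\le\varepsilon/16$ and $\|H_1^\circ\|_2<1/K$.** Choose $l$ with $K^2/8<2^l\le K^2/4$. On $E$ we have $\bar\chi_l(T_n,\|H_1^*\|_2^2)=1$. By (24), (18) and $r>M$, this case has probability at most $C\varepsilon^{-C}L$.

- **Case 3: $|H_0^\circ-x|\le\varepsilon/16$ and $H^\circ$ is regular.** By (30), it suffices to bound the expectation of $\ell(H^\circ)\eta(T_n-x)$ over this case by $C\varepsilon^{-C}$. The event $E^c$ contributes at most $CK^{105}L\lesssim1$. On $E$ the variable is at most $CF(H^*)$, where
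$$
F(H)=\psi(H_0)\,\eta(H_0-x)\Big(1+\frac1{\|H_1\|_2^2+K^{-2}}\Big)\Big(1+\frac{\|H_1\|_3^3}{\beta^3}\Big)\,\theta\Big(\frac{\|H\|^3}{8K^3}\Big).
$$
Inequality (14) applies to $F$ with $B=CK^{600}$. With (21), it gives $\mathbb EF(H^*)\lesssim\varepsilon^{-C}+K^{600}L\lesssim\varepsilon^{-C}$.

Hence $|\mathbb E(I-G)(T_n-x)|\lesssim\varepsilon^{-C}L$. Adding (26) and (20) proves Theorem 1. ∎

## 9 Conclusion and Future Work

Away from a bounded number of points, Gaussian chaos approximates $U$-statistics of any fixed order at the classical Berry–Esseen rate. Three questions remain open.

1. **The power of the distance.** The exponent in Theorem 1 has not been optimized. Theorem 3 and the known worst-case examples suggest $3-1/d$, but we have not proved this.
2. **The exceptional set.** Our bound on its size is not explicit, and the construction is not a practical way to locate it.
3. **Other sampling schemes.** Theorems 2 and 3 concern only the limit law. They may also be useful for weighted $U$-statistics and for dependent observations.

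# Appendix

In the coordinates $z_j=e^{i\varphi_j}$, the sets below belong to semialgebraic families that depend only on $d$ and the dimension of the torus. We use three standard facts.

- **(A1)** In a semialgebraic family of subsets of a bounded set, two points in one connected component of a member can be joined inside it by a path of length at most $C$ (Yomdin and Comte, 2004, Chapter 4).
- **(A2)** In a semialgebraic family of subsets of $\mathbb T\times\mathbb R^k$, the projection of a member to $\mathbb T$ is a union of at most $C$ points and arcs, and the member has a $C^1$ section over each arc (van den Dries, 1998, Chapters 6 and 7).
- **(A3)** A proper holomorphic map from a nonempty open subset of $\mathbb C^k$ to a ball of $\mathbb C^k$ is a surjective finite branched covering. Its local degree at a point is the dimension of its local algebra there. Symmetric polynomials in the values of a holomorphic function on the fibres, counted with multiplicity, are holomorphic on the ball (Chirka, 1989).

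If a component of $\{|\nabla q|<\tau\}\cap\Omega_R$ is relatively compact in $\Omega_R$, then $|\nabla q|=\tau$ on its boundary. So $\nabla q$ maps it properly to the ball of radius $\tau$. By (A3), the component contains a critical point of $q$.

## S.1 Proof of Lemma 1

We construct finite sets $\mathcal F_k$ of polynomials on $\mathcal T_k\times\mathbb C$ by induction on $k$, with the following two properties. Suppose that $R\ge1$, $q\in\mathcal T_k$, $\varphi\in\overline\Omega_R$, $|\nabla q(\varphi)|<\tau$ and $|q(\varphi)-t|\le\tau$. Let $\mathcal C$ be the component of $\{|\nabla q|<\tau\}\cap\Omega_{R+1}$ containing $\varphi$. Constants may depend on $R$.

- **(a)** For some $F\in\mathcal F_k$, the polynomial $F(q,\cdot)$ is nonzero and has a zero within $C\tau$ of $t$.
- **(b)** If $\mathcal C$ is not relatively compact in $\Omega_{R+1}$, then (3) holds with $\Psi\not\equiv0$, for some $j$ and some $F\in\mathcal F_{k-1}$.

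Lemma 1 is (b) with $k=m$ and $R=1$. For $k=0$, property (a) holds with $F(q,s)=q-s$. Let $k\ge1$. By (A1), $|q-t|\le C\tau$ on $\mathcal C$.

*Proof of (b).* By connectedness, there is a $j$ such that $|\operatorname{Im}\varphi_j|$ takes every value in $(R,R+1)$ on $\mathcal C$. For each such value, choose a point of $\mathcal C$ that attains it, and let $a$ be its $j$th coordinate. Property (a) in dimension $k-1$ gives some $F\in\mathcal F_{k-1}$ such that $F(q_{j,a},\cdot)$ is nonzero and vanishes within $C\tau$ of $t$.

Use a large fixed number of equally spaced values. By the pigeonhole principle, a single $F$ serves for points $a_1,\dots,a_p$, where $p$ exceeds the number of Fourier coefficients of $\Psi(a,s)=F(q_{j,a},s)$ in $a$. The Schwarz lemma gives
$$
|\Psi(a_i,t)|\le\frac{C\tau}\rho\max_{|s-t|\le\rho}|\Psi(a_i,s)|\qquad(i\le p),
$$
and this is trivial if $\rho\le C\tau$. The numbers $e^{ia_i}$ are uniformly separated and lie in a fixed compact annulus. Lagrange interpolation and equivalence of norms now give (3).

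*Proof of (a) when $\mathcal C$ is not relatively compact.* Put into $\mathcal F_k$ the Fourier coefficients $\Psi_l(q,s)$, with respect to $a$, of all the functions $F(q_{j,a},s)$. Take $\Psi$ from (b), and choose $l$ to maximize $\max_{|s-t|\le\rho}|\Psi_l(q,s)|$. Then $\Psi_l(q,\cdot)\not\equiv0$, and (3) gives
$$
|\Psi_l(q,t)|\le\frac{C\tau}\rho\max_{|s-t|\le\rho}|\Psi_l(q,s)|.
$$
If this polynomial had no zero in the disc, factoring would bound the maximum by $2^{\deg\Psi_l}|\Psi_l(q,t)|$. That is impossible when $\rho$ is a large constant multiple of $\tau$.

*Proof of (a) when $\mathcal C$ is relatively compact.* Now $q$ has a critical value $s_0$ within $C\tau$ of $t$. By Chevalley's theorem, the set of pairs $(q,s)$ with $s$ a critical value of $q$ is a Boolean combination of the zero sets of finitely many polynomials. Add these polynomials to $\mathcal F_k$.

Suppose that each of them either vanishes identically in $s$ at this $q$, or is nonzero at $s_0$. Then every $s$ near $s_0$ is a critical value. But $q$ has finitely many critical values, since it is constant on each component of its critical variety. This contradiction proves (a). ∎

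## S.2 Proof of Lemma 2

**1. An auxiliary polynomial.** Let $\mathcal U$ be the union of the relatively compact components of $\{|\nabla q|<\tau\}\cap\Omega_2$. Write $\varphi=(\varphi_1,\varphi')$. We show that, for $0<\delta<1$,
$$
\operatorname{vol}\{\varphi'\in\mathbb T^{m-1}:\ (\varphi_1,\varphi')\in\mathcal U\text{ and }|\nabla q|\le\delta\tau\text{ there, for some complex }\varphi_1\}\lesssim\delta^r. \tag{31}
$$
We may assume that $\mathcal U\ne\emptyset$. The zeros $z$ of $\nabla q$ in $\mathcal U$ are isolated. Let $\mathcal O_z$ be the ring of holomorphic germs at $z$, and let $\mathcal I_z$ be the ideal generated by the $\partial_jq$. Put $\mu_z=\dim\mathcal O_z/\mathcal I_z$.

In the $2m$ variables $e^{\pm i\varphi_j}$, the critical points are defined by $m$ quadratic equations and $m$ equations of degree at most $d$. Bézout's inequality for isolated solutions (Fulton, 1998, Chapter 12) gives $\sum_z\mu_z\le(2d)^m$.

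The quotient $\mathcal O_z/\mathcal I_z^m$ is spanned by a basis of $\mathcal O_z/\mathcal I_z$ multiplied by the monomials of degree less than $m$ in the $\partial_jq$. Hence
$$
\sum_z\dim\mathcal O_z/\mathcal I_z^m\le\binom{2m-1}m(2d)^m\le(8d)^m .
$$
Put $\nu=64d^2$. The polynomials in $z_2,\dots,z_m$ of degree at most $\nu$ in each variable form a space of dimension $(\nu+1)^{m-1}>(8d)^m$. So one of them, $Q\ne0$, lies in every $\mathcal I_z^m$. Normalize its largest coefficient to have modulus one. Then $|Q|\lesssim1$ on $\Omega_2$.

**2. The auxiliary polynomial is small where the gradient is small.** For $|y|<\tau$, let $\sigma_k(y)$ be the $k$th elementary symmetric function of the values of $Q$ on $\{\nabla q=y\}\cap\mathcal U$. By (A3), $\sigma_k$ is holomorphic, and $|\sigma_k|\lesssim1$. Since $Q\in\mathcal I_z^m$ for every $z$, the function $\sigma_k$ vanishes to order at least $km$ at $0$. The Schwarz lemma gives $|\sigma_k(y)|\lesssim(|y|/\tau)^{km}$.

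The roots of a monic polynomial with coefficients $\pm\sigma_k$ are bounded by $2\max_k|\sigma_k|^{1/k}$. Therefore
$$
|Q|\lesssim(|\nabla q|/\tau)^m\qquad\text{on }\mathcal U .
$$

A one-variable polynomial $p$ of degree at most $\nu$ satisfies $\int_{\mathbb T}|p|^{-1/(2\nu)}\lesssim|\gamma|^{-1/(2\nu)}$ for each of its nonzero coefficients $\gamma$. This follows by factoring $p$ and applying Hölder's inequality. Using this bound in one variable at a time gives $\int_{\mathbb T^{m-1}}|Q|^{-1/(2\nu)}\lesssim1$.

Hence $\operatorname{vol}\{|Q|\le C\delta^m\}\lesssim\delta^{m/(2\nu)}=\delta^r$, which proves (31). Since $q$ is good, (4) follows for $\delta<1$. It is trivial for $\delta\ge1$.

**3. Critical values on circles.** Let $\Delta(\varphi',s)$ be the distance from $s$ to the critical values of $q(\cdot,\varphi')$ on $\{|\operatorname{Im}\varphi_1|\le1\}$. We claim that, for real $s$ with $|s-t|\le\tau/2$ and for $0<v\le\tau/2$,
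$$
\operatorname{vol}\{\varphi':\Delta(\varphi',s)\le v\}\lesssim(v/\tau)^{1-1/(2d)}. \tag{32}
$$
Above each such $\varphi'$ lies a point of $\overline\Omega_1$ with $\partial_1q=0$ and $|q-s|\le v$. Put $\delta=(v/\tau)^{1/(2d)}$. If $|\nabla q|\le\delta\tau$ at this point, then the point belongs to $\mathcal U$. By (31), these $\varphi'$ have volume at most $C\delta^r\le Cv/\tau$.

Otherwise one of $\pm\operatorname{Re}\partial_jq$ and $\pm\operatorname{Im}\partial_jq$, with $j\ge2$, is at least $c\delta\tau$ at the point. Fix this choice, and fix all coordinates except $\varphi_1$ and $\varphi_j$. By (A2), the admissible $\varphi_j$ form boundedly many points and arcs, with a $C^1$ choice of $\varphi_1$ over each arc.

Along such a section the derivative of $q$ equals $\partial_jq$, because $\partial_1q=0$. Since $q$ stays within $v$ of $s$, the arc has length at most $Cv/(\delta\tau)$. Fubini's theorem gives (32). Integrating (32), we obtain
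$$
\int_{\mathbb T^{m-1}}\Delta(\varphi',s)^{-1+1/d}\,d\varphi'\lesssim\tau^{-1+1/d}. \tag{33}
$$

**4. Proof of (5).** Fix $\varphi'$ and put $p=q(\cdot,\varphi')$. Let $a$ be real, with $p'(a)\ne0$ and $\max_{1\le j\le d}|p^{(j)}(a)|\ge\kappa$. Let $\rho$ be the smaller of $1$ and the distance from $a$ to the complex zeros of $p'$.

Factoring $p'$ in the variable $e^{i\varphi_1}$ shows that $|p'|\lesssim|p'(a)|$ on the disc of radius $\rho$ about $a$. Cauchy's estimates give $\kappa\lesssim|p'(a)|\rho^{1-d}$. If $\rho<1$, the closed disc contains a critical point, so $\Delta(\varphi',p(a))\lesssim\rho|p'(a)|$. Eliminating $\rho$, we get in either case
$$
|p'(a)|^{-1}\lesssim\kappa^{-1}+\kappa^{-1/d}\Delta(\varphi',p(a))^{-1+1/d}.
$$
A nonconstant $p$ takes each value at most $2d$ times on $\mathbb T$. By the change of variables $s=p(a)$, the volume in (5) is at most
$$
C\int_{t-u}^{t+u}\int_{\mathbb T^{m-1}}\big(\kappa^{-1}+\kappa^{-1/d}\Delta(\varphi',s)^{-1+1/d}\big)\,d\varphi'\,ds .
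$$
Now (33) proves (5). ∎

## S.3 Proof of Lemma 3

Put $c_k=|\mathbb E\nabla^kQ(\Xi)|$ and $b_k=\max_{l>k}c_l$. By (G3),
$$
\mathbb E|\nabla^kQ(\Xi)-\mathbb E\nabla^kQ(\Xi)|^2\le C_Db_k^2 .
$$
If $b_k=0$, then $Q$ has degree at most $k$, so $\nabla^kQ$ is constant. Define
$$
w(z)=1+\sum_{k:\,b_k>0}b_k^{-2}\,|\nabla^kQ(z)-\mathbb E\nabla^kQ(\Xi)|^2 .
$$
Then $\mathbb Ew(\Xi)\le C_D$.

Given $z$, put $\gamma=1/(2\sqrt{w(z)})$, and choose $k\le D$ to maximize $c_k\gamma^{-k}$. Then $b_k\le\gamma c_k$ and $c_k\ge\gamma^D\max_lc_l$. Consequently
$$
|\nabla^kQ(z)|\ge c_k-\sqrt{w(z)}\,b_k\ge\frac{c_k}2\ge2^{-D-1}w(z)^{-D/2}\max_lc_l .
$$
This is the required bound. ∎
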